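\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}

\title{The Price of Structural Invariance\\ in Coded Data Rebalancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $r$-balanced database, every bit is stored at $r$ of $K$ nodes and all nodes store equally many bits. Krishnan, Lalitha and Natarajan showed that coded broadcasts can restore balance after a node removal with the optimal load $1/(r-1)$. Their databases are also \emph{structurally invariant}: up to relabelling, the database depends only on the current number of nodes. However, they need $\binom Kr$ subfiles. We ask how far this number can be reduced when $r$ and $K-r$ both grow linearly with $K$. In this regime we prove that a structurally invariant family whose worst-case removal load is within a constant factor of $1/(r-1)$ needs $2^{\Omega(K/\log K)}$ subfiles, even with nonlinear encoders. More generally, suppose that at most $F$ subfiles are allowed, where $6\log^2K\le\log F\le K/\log^2K$, and let $\Lambda=\log(K/\log F)$. Then the least removal load of a structurally invariant family lies between $\Omega(\Lambda/(r\log\Lambda))$ and $O(\Lambda/r)$. The upper bound is achieved, for suitably divisible file sizes, by nested cyclic databases that also have the optimal load for node addition.
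\end{abstract}

\section{Introduction}

A replicated storage system must move data whenever a node leaves or joins, in order to keep its replication factor and an even use of storage. Krishnan, Lalitha and Natarajan \cite{KLN} formulated this task as a broadcast problem with side information. They proved that after a removal it is necessary, and for a suitable placement sufficient, to transmit a fraction $1/(r-1)$ of the lost data, where $r$ is the replication factor.

A distinctive feature of \cite{KLN} is \emph{structural invariance}. Whichever node is removed or added, the rebalanced database is a relabelled copy of one fixed design for the new number of nodes. The same schemes can therefore be applied again and again. The drawback of the construction is that every $r$-subset of the $K$ nodes holds its own part of the file. The cyclic databases of Vaishya, Chandramouli, Kale and Krishnan \cite{cyclic} are also structurally invariant and have only $K$ subfiles. But when $r$ and $K-r$ are both of order $K$, their load is a factor $\Theta(K)$ above the optimum \cite[Remark 2]{cyclic}.

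This paper studies the range between these two designs, in that regime. We show that no structurally invariant family with $2^{o(K/\log K)}$ subfiles comes within a constant factor of the optimal removal load. In the other direction, we construct structurally invariant families with $2^{O(\log^2K)}$ subfiles that lose only a factor $O(\log K)$. For every number of subfiles from $2^{6\log^2K}$ to $2^{K/\log^2K}$, our bounds determine the best load to within a factor $O(\log\log K)$. The converse assumes no linearity of the encoders and no symmetry of the individual databases.

Section \ref{sec:model} gives the model. Section \ref{sec:results} states the main result and discusses earlier work. Sections \ref{sec:ach} and \ref{sec:conv} contain the construction and the converse. Throughout, $[n]=\{1,\dots,n\}$ and $\log$ has base $2$.

\section{System Model}\label{sec:model}

We use the model of \cite{KLN}. A file consists of $N$ bits, indexed by $[N]$. A \emph{database} on a node set $V$ is a collection $(C_v)_{v\in V}$ of subsets of $[N]$, where node $v$ stores the bits indexed by $C_v$. The \emph{storage set} of bit $x$ is $S(x)=\{v:x\in C_v\}$.

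\begin{definition}
A database is \underline{$r$-balanced} if $|S(x)|=r$ for all $x$ and $|C_v|=rN/|V|$ for all $v$. Its \underline{number of subfiles} is the number of distinct storage sets.
\end{definition}

\subsection{Node Removal and Addition}

A rebalancing scheme turns an $r$-balanced database into a target $r$-balanced database on a node set with one node fewer or one node more. An added node is initially empty. Each node that is present both before and after the change broadcasts a binary string of fixed length, which may be any function of its stored bits. For every value of the file, each node must be able to compute its target content from its old content and the broadcasts. For a removal from $n$ to $n-1$ nodes, or an addition from $n-1$ to $n$ nodes, the \emph{load} is the total number of transmitted bits divided by $rN/n$.

We use the following results of \cite[Sections IV and V]{KLN}, valid for $2\le r<n$.
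\begin{itemize}
\item[(F1)] Every removal has load at least $1/(r-1)$, and every addition has load at least $1$.
\item[(F2)] Call a database \emph{uniform} if every $r$-subset of the nodes is the storage set of equally many bits. If $N$ is suitably divisible, then any node can be removed from the uniform database on $n$ nodes with load $1/(r-1)$ and with a uniform target.
\end{itemize}

\subsection{Structural Invariance}

Two databases are \emph{equivalent} if one is obtained from the other by relabelling the nodes and permuting $[N]$. The next definition formalizes the closure property of \cite[Section IV]{KLN}.

\begin{definition}
Let $2\le r<K$. A \underline{structurally invariant $(K,r)$-family} consists of $r$-balanced databases $\C_r,\C_{r+1},\dots,\C_K$ of the same file, where $\C_n$ has $n$ nodes, together with the following schemes for each $r<n\le K$:
\begin{itemize}
\item for every node of $\C_n$, a removal scheme whose target is equivalent to $\C_{n-1}$;
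\item an addition scheme for $\C_{n-1}$ whose target is equivalent to $\C_n$.
\end{itemize}
The family has \underline{at most $F$ subfiles} if every $\C_n$ does.
\end{definition}

The relabellings are arbitrary and may depend on the removed node.

\subsection{The Rebalancing Load}

Let $L_{rem}$ and $L_{add}$ be the largest removal load and the largest addition load in a family. We write $L^*_{rem}(K,r,F)$ for the infimum of $L_{rem}$ over all $N$ and all structurally invariant $(K,r)$-families with at most $F$ subfiles. Our constructions have $L_{add}=1$. Hence, by (F1), adding $1$ to our bounds gives bounds on the total load $L_{rem}+L_{add}$ considered in \cite{KLN}.

\begin{remark}
Exact balance forces $rN$ to be divisible by every integer from $r$ to $K$, so the file size of a family is large for arithmetic reasons alone. We therefore count subfiles, which may have unequal sizes. A lower bound on their number is also a lower bound on the number of segments in any description of the placement.
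\end{remark}

\section{The Price of Structural Invariance}\label{sec:results}

Our main result is the following theorem, proved in Sections \ref{sec:ach} and \ref{sec:conv}.

\begin{theorem}\label{thm:main}
Fix $0<\alpha\le1/2$, and let $r\ge2$ and $\alpha K\le r\le(1-\alpha)K$.
\begin{itemize}
\item[(i)] For every $B\ge1$ there is a constant $c=c(\alpha,B)>0$ such that every structurally invariant $(K,r)$-family with $L_{rem}\le B/(r-1)$ contains a database with at least $2^{cK/\log K}$ subfiles.
\item[(ii)] Let $K$ be sufficiently large in terms of $\alpha$, let $6\log^2K\le\log F\le K/\log^2K$, and put $\Lambda=\log(K/\log F)$. Then
\[
\frac{\alpha^2}{250}\cdot\frac{\Lambda}{r\log\Lambda}\;\le\;L^*_{rem}(K,r,F)\;\le\;\frac{13\Lambda}{r}.
\]
The upper bound is achieved by a family with $L_{add}=1$.
\end{itemize}
\end{theorem}

We make four observations about this regime.
\begin{itemize}
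\item \underline{\textit{The uniform database is nearly as small as possible:}} It has $\binom Kr=2^{\Theta(K)}$ subfiles. Under structural invariance, the exponent can be reduced by at most a factor $O(\log K)$, even if any fixed multiple of the optimal load is accepted.
\item \underline{\textit{A long plateau:}} Fix $\epsilon>0$. For all $F$ from $2^{6\log^2K}$ to $2^{K^{1-\epsilon}}$, the best load exceeds $1/(r-1)$ by a factor between $\Omega(\log K/\log\log K)$ and $O(\log K)$.
\item \underline{\textit{Polynomially many subfiles:}} For each fixed integer $m\ge1$, Theorem \ref{thm:ach} below with $s=1$ and $q=\lceil r^{1/m}\rceil$ gives load $O(r^{-1+1/m})$ with $K^{O(m)}$ subfiles. The cyclic databases have load $\Theta(1)$.
\item \underline{\textit{What is not settled:}} We do not remove the factor $\log K$ in (i) or the factor $\log\Lambda$ in (ii). The converse has large constants, so its content is asymptotic. It says nothing about families that are not structurally invariant.
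\end{itemize}

\begin{example}
Measure the distance between two nodes by the fraction of the file stored at exactly one of them, and let $r=K/2$. In the uniform database, all pairs of nodes are at distance about $1/2$. In the cyclic database, each bit is stored at $r$ consecutive nodes of a ring. Two nodes that are $t\le K/2$ positions apart are then at distance $2t/K$, so every node has near copies at every scale.

The converse first shows that a structurally invariant family with low load and few subfiles must resemble the second case. It then shows that each of many well-separated scales of near copies adds $\Omega(1/r)$ to the load.
\end{example}

\subsection{Related work}

The closest works are \cite{KLN} and \cite{cyclic}. The converse of \cite{KLN}, and its extension to general data exchange \cite{umbrella}, give the bound $1/(r-1)$ regardless of the number of subfiles. The converse of \cite{cyclic} is specific to cyclic databases. Sree and Krishnan \cite{decentralized} approach the load $1/(r-1)$ with a random placement as the file size grows; that placement also uses all $r$-subsets.

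Several tools come from elsewhere. The construction combines the cyclic placement of \cite{cyclic} with the uniform placement of \cite{KLN}. Its geometrically growing levels follow the logarithmic method of Bentley and Saxe \cite{BS}, and one of its steps is a simple case of cooperative data exchange \cite{ESS}. The converse uses the acyclic bound for index coding of Bar-Yossef, Birk, Jayram and Kol \cite{BBJK}. Bounding the number of symmetries by the images of a random sample, as in Lemma \ref{lem:lonely}, is in the spirit of Babai \cite{Babai}. Summing costs over geometrically growing time scales is familiar from Fredman and Saks \cite{FS}.

\section{Achievability of Theorem \ref{thm:main}}\label{sec:ach}

We prove the following result, which does not require $r$ to be of order $K$.

\begin{theorem}\label{thm:ach}
Let $q\ge2$ and $1\le s<r<K$ be integers, let $D=\lceil\log_q(r/s)\rceil$, and suppose that $r\ge2D+2$. For suitably divisible $N$, there is a structurally invariant $(K,r)$-family with at most $K(2r^2)^D\binom{r+s}{s}$ subfiles and
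\[
L_{add}=1,\qquad L_{rem}\le\frac{2+2(q+1)D}{r}.
\]
\end{theorem}

\subsection{A family of nested cyclic databases}

A \emph{ring} is a cyclically ordered set of nodes. Its subsets inherit the cyclic order. An \emph{arc} is specified by an ordered pair of distinct \emph{end nodes}, and consists of the nodes met in going clockwise from the first to the second, both included. Its \emph{length} is its number of nodes, and its \emph{interior} is the arc without its end nodes. A ring of $m$ nodes has $m$ arcs of each length $2,\dots,m$.

Put $r_j=r-2(D-j)\ge2$ for $0\le j\le D$, and $w_j=sq^{j-1}$ for $1\le j\le D$. Thus $w_D<r\le qw_D$. For a ring $V$ with $m\ge r_j$ nodes, we define a distribution $P_j^V$ on the $r_j$-subsets of $V$.
\begin{itemize}
\item $P_0^V$ is uniform.
\item For $j\ge1$, choose $\xi$ uniformly from $\{0,\dots,w_j-1\}$, and then a uniformly random arc of length $\min(m,r_j+\xi)$. Output its two end nodes together with a sample from $P_{j-1}^{V'}$, where the ring $V'$ is the interior of the arc.
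\end{itemize}
In the database $\C_n$, a fraction $P_D^{[n]}(S)$ of the bits has storage set $S$. The distribution is invariant under rotations, so $\C_n$ is $r$-balanced. Any other ring of $n$ nodes gives an equivalent database. Only finitely many rational fractions of the file occur below. We choose $N$ so that they all consist of whole numbers of bits, and so that (F2) and Reed--Solomon codes can be applied to them.

The \emph{excess} of a ring with $m$ nodes at level $j$ is $m-r_j$. A ring that arises at a level $j<D$ has excess less than $w_{j+1}$. Together with $r\le qw_D$, this shows that every ring arising at a level $j\ge1$ satisfies
\begin{equation}\label{eq:excess}
\min(m-r_j,\,r_j)\le qw_j .
\end{equation}
There are at most $Kr$ choices of arc at level $D$, at most $2r^2$ at each of the levels $1,\dots,D-1$, and at most $\binom{r+s}s$ choices of subset at level $0$. This gives the stated number of subfiles.

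Now fix a level $j\ge1$, a ring $V$ with $m>r_j$ nodes, and a node $k\in V$. We divide the arcs of positive probability into three types.
\begin{itemize}
\item \emph{Broken} arcs have $k$ as an end node. Their total probability is $2/m$.
\item \emph{Tight} arcs have length $r_j$ and have $k$ in their interior. There are $r_j-2$ of them, each of probability $1/(mw_j)$. For these arcs the output set is the whole arc.
\item All other arcs are \emph{ordinary}.
\end{itemize}

\begin{lemma}\label{lem:arc}
Map each ordinary arc of $V$ to the arc of $V\setminus k$ with the same end nodes. This map is injective, and the probability of the image under $P_j^{V\setminus k}$ is at least the probability of the original arc under $P_j^V$.
\end{lemma}
\begin{IEEEproof}
An arc is determined by its end nodes, so the map is injective. An arc of length $a$ in $V$ has probability $\pi_m(a)/m$, where $\pi_m(a)=\Pr[\min(m,r_j+\xi)=a]$.

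If the arc avoids $k$, then $a\le m-1$ and its image has length $a$. Every $\xi$ counted by $\pi_m(a)$ is also counted by $\pi_{m-1}(a)$. If the arc has $k$ in its interior, then $a>r_j$ and its image has length $a-1$. Every $\xi$ counted by $\pi_m(a)$ is positive, and $\xi-1$ is counted by $\pi_{m-1}(a-1)$. The claim follows because $1/m<1/(m-1)$.
\end{IEEEproof}

\subsection{Data Rebalancing for Node Addition}

We claim that, whenever $|V|>r_j$,
\begin{equation}\label{eq:mono}
P_j^V(S)\le P_j^{V\setminus k}(S)\qquad\text{for all }S\text{ with }k\notin S .
\end{equation}
This is clear for $j=0$. For $j\ge1$, broken and tight arcs produce only sets that contain $k$. When an ordinary arc is replaced by its image, its probability does not decrease, by Lemma \ref{lem:arc}. The conditional probability of $S$ is unchanged if the arc avoids $k$, and does not decrease otherwise, by induction. This proves \eqref{eq:mono}.

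To add a node $k$, insert it anywhere in the ring, obtaining a ring $V$ with $n$ nodes. By \eqref{eq:mono}, for each $S$ with $k\notin S$ we can leave $P_D^V(S)N$ bits in place. Exactly $rN/n$ bits remain. They are broadcast uncoded, so that all nodes know them, and are then assigned to the storage sets containing $k$ in the proportions given by $P_D^V$. The load is $1$.

\subsection{Coded Data Rebalancing for Node Removal}

Let $c_j=2+2(q+1)j$. Consider bits placed according to $P_j^V$, where $V$ is a ring arising at level $j$ with $m>r_j$ nodes. We show by induction on $j$ that, after the removal of $k$, they can be placed according to $P_j^{V\setminus k}$ at a cost of at most $c_j/m$ transmitted bits per bit placed.

For $j=0$, (F2) gives the cost $r_0/((r_0-1)m)\le2/m$. For $j\ge1$, divide the bits into \emph{pieces}, one for each arc, as in the definition of $P_j^V$. The scheme has four parts.

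\begin{enumerate}
\item For each ordinary arc with $k$ in its interior, apply the level-$(j-1)$ scheme to its piece, on the interior of the arc. There are $a-2$ arcs of length $a$ with $k$ in their interior, so the total cost is at most
\[
\sum_{a>r_j}(a-2)\cdot\frac{\pi_m(a)}m\cdot\frac{c_{j-1}}{a-2}\le\frac{c_{j-1}}m .
\]
\item Broadcast the pieces of the broken arcs uncoded. The cost is $2/m$.
\item The pieces of the tight arcs have equal size. A node lies outside exactly $m-r_j$ arcs of length $r_j$, so each survivor lacks at most $\mu=\min(m-r_j,r_j)$ of these pieces. Fix one survivor $u$. The tight pieces that $u$ lacks are broadcast uncoded by other survivors. Node $u$ treats the tight pieces that it holds as the message symbols of a systematic Reed--Solomon code, and broadcasts $\mu$ parity symbols. Every survivor can then recover all tight pieces. By \eqref{eq:excess}, the cost is at most $2\mu/(mw_j)\le2q/m$.
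\item The piece of each ordinary arc is now placed correctly for the image of that arc. By Lemma \ref{lem:arc}, no arc of $V\setminus k$ has more than its share of the bits. The total shortfall equals the number of bits in the broken and tight pieces, and every survivor knows those bits. Use them to fill each shortfall, with the distribution prescribed for that arc, and discard all other copies of them. This needs no transmission.
\end{enumerate}

Every transmission is a function of the sender's original content. The total cost is at most $(c_{j-1}+2+2q)/m=c_j/m$, which completes the induction.

\subsection{Rebalancing Load}

Taking $j=D$ and $m=n$, and dividing by $r/n$, gives $L_{rem}\le c_D/r$. This proves Theorem \ref{thm:ach}.

For the upper bound in Theorem \ref{thm:main}(ii), take $q=2$ and $s=\lfloor\log F/(2\log K)\rfloor$. For large $K$ we have $2\le s<r$, $D\le\log K$ and $r\ge2D+2$. The number of subfiles is at most $F$, because
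\[
K(2r^2)^D\le2^{3\log^2K}\le\sqrt F,\qquad\binom{r+s}s\le(r+1)^s\le K^s\le\sqrt F .
\]
Since $\Lambda\ge2\log\log K$, we have $D\le3+\Lambda+\log\log K\le2\Lambda$ for large $K$. Hence $L_{rem}\le(2+6D)/r\le13\Lambda/r$.

\section{Converse of Theorem \ref{thm:main}}\label{sec:conv}

We prove the following explicit bound.

\begin{theorem}\label{thm:conv}
Let $F\ge2$, and let $d$ be a positive integer such that
\begin{equation}\label{eq:cond}
8\,(130d^2)^{3d+1}\sqrt{K\log K\log F}\le\min(r,K-r).
\end{equation}
Then every structurally invariant $(K,r)$-family with at most $F$ subfiles has $L_{rem}\ge rd/(8K^2)$.
\end{theorem}

Fix such a family, and put $\delta=L_{rem}$ and $\beta=K\delta$. By (F1), $\beta\ge1$. A \emph{state} is a database equivalent to some $\C_n$. From a state with more than $r$ nodes, any node can be removed by a scheme that transmits at most $\delta N$ bits and leads to another state. Below, removing a node always includes this rebalancing.

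Our information-theoretic tool is the acyclic bound \cite{BBJK}, in the following form. The Appendix recalls its proof.

\begin{lemma}\label{lem:acyclic}
Let $S(x)$ and $S'(x)$ be the storage sets before and after one removal. Let $u_0,\dots,u_p$ be any sequence of node labels, possibly with repetitions or with nodes that are no longer present. Then there are at most $\delta N$ bits $x$ for which, for some $j$,
\[
u_j\in S'(x)\setminus S(x)\quad\text{and}\quad u_0,\dots,u_{j-1}\notin S(x)\cup S'(x).
\]
\end{lemma}

For $X,X'\subseteq[N]$, let $\Delta(X,X')=|X\triangle X'|/N$. The \emph{distance} between nodes $u$ and $v$ of a state is $\Delta(C_u,C_v)$. By Lemma \ref{lem:acyclic} with $p=0$, a survivor gains at most $\delta N$ bits in one removal. Its storage grows, so it discards no more bits than it gains. Hence:
\begin{itemize}
\item[(D)] During $t$ removals, the content of each survivor moves by at most $2\delta t$ in the metric $\Delta$, and the distance between two survivors changes by at most $4\delta t$.
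\end{itemize}

\subsection{Structural Invariance Forces Clusters}

In this subsection, $\ell$ is any integer with
\[
3\sqrt{K\log K\log F}\le\ell\le r,
\]
and $\rho=16\delta\ell$. A node of a state is \emph{lonely} if at most one other node is within distance $\rho$ of it.

\begin{lemma}\label{lem:lonely}
A state with $n\ge r+2\ell$ nodes has fewer than $2\ell$ lonely nodes.
\end{lemma}
\begin{IEEEproof}
Suppose not. Then we can greedily choose lonely nodes $v_1,\dots,v_\ell$ at pairwise distances greater than $\rho$. For each $Y\subseteq[\ell]$, choose a set of exactly $2\ell$ nodes that contains every node within distance $\rho$ of some $v_i$ with $i\in Y$, and contains no $v_i$ with $i\notin Y$. This is possible because $n\ge3\ell$.

Remove these nodes one by one. For every $Y$, the result is equivalent to the same database $\C_{n-2\ell}=(C^*_w)_w$. So the final contents of the survivors are the sets $\sigma_Y(C_w^*)$, for some permutation $\sigma_Y$ of $[N]$. Let $C_{v_i}$ denote the original content of $v_i$. By (D),
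\[
\min_w\Delta\bigl(C_{v_i},\sigma_Y(C^*_w)\bigr)\ \begin{cases}\le\rho/4&\text{if }i\notin Y,\\ >3\rho/4&\text{if }i\in Y.\end{cases}
\]

We now recover $Y$ from a small sample. Let $M=\lceil72\ln K/\rho\rceil$, and choose $x_1,\dots,x_M$ independently and uniformly from $[N]$. Estimate $\Delta(C_{v_i},\sigma_Y(C^*_w))$ by the fraction of indices $a$ for which exactly one of $\sigma_Y(x_a)\in C_{v_i}$ and $x_a\in C_w^*$ holds. Suppose the true value is at most $\rho/4$ or at least $3\rho/4$. By the Chernoff bounds, the estimate then lies strictly on the same side of $\rho/2$ as the true value, except with probability at most $e^{-M\rho/24}\le K^{-3}$.

There are at most $K^2$ pairs $(i,w)$. So, for each $Y$, the rule ``$i\in Y$ if and only if all estimates for $i$ exceed $\rho/2$'' recovers $Y$ with probability at least $1/2$. Hence some fixed sample recovers at least $2^{\ell-1}$ of the sets $Y$.

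For this sample, the estimates depend on $Y$ only through the storage sets of $\sigma_Y(x_1),\dots,\sigma_Y(x_M)$ in the original state. Therefore $2^{\ell-1}\le F^M$. Since $\rho\ge16\ell/K$, we have $M\le5K\log K/\ell$, and so
\[
\ell-1\le M\log F\le5\ell/9 .
\]
This is impossible, because $\ell\ge3$.
\end{IEEEproof}

The next lemma compares the outcomes of two different single removals.

\begin{lemma}\label{lem:pair}
In a state with at least $r+2\ell$ nodes, suppose that distinct nodes $u$ and $v$ are within distance $2\rho$. Then some node other than $u$ and $v$ is within distance $3\rho$ of $v$.
\end{lemma}
\begin{IEEEproof}
Let $V$ be the node set. For $V'\subseteq V$, define, using the contents in the given state,
\[
\Phi(V')=\sum_{a\in V'}\max\Bigl\{0,\ \min_{a'\in V'\setminus a}\Delta(C_a,C_{a'})-2\rho\Bigr\}.
\]
Suppose the claim fails. The terms of $u$ and $v$ in $\Phi(V)$ are zero. Omitting $u$ raises the term of $v$ by at least $\rho$ and lowers no term. Thus $\Phi(V\setminus u)\ge\Phi(V)+\rho$.

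A node that is not lonely has term zero after any one other node is omitted. Let each lonely node designate one nearest other node. By Lemma \ref{lem:lonely}, some node $w$ is not designated. Omitting $w$ changes none of the remaining terms, so $\Phi(V\setminus w)\le\Phi(V)$.

Removing $u$ and removing $w$ lead to equivalent databases. By (D), there is therefore a bijection from $V\setminus u$ to $V\setminus w$ that changes each pairwise distance by at most $8\delta$. Each term of $\Phi(V\setminus u)$ exceeds the corresponding term of $\Phi(V\setminus w)$ by at most $8\delta$. Fewer than $2\ell$ terms of $\Phi(V\setminus u)$ are nonzero. Hence
\[
\Phi(V\setminus u)<\Phi(V\setminus w)+16\delta\ell\le\Phi(V)+\rho,
\]
a contradiction.
\end{IEEEproof}

For a partition $\Pt$ of the nodes into blocks and a set $S$ of nodes, put
\[
z_\Pt(S)=\sum_{J\in\Pt}\frac{|J\cap S|\,|J\setminus S|}{|J|}.
\]
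This quantity vanishes when $S$ is a union of blocks. It changes by at most $1$ when one node is added to or deleted from $S$. From now on, $\E$ denotes the average over a uniformly random bit $x\in[N]$.

\begin{lemma}\label{lem:partition}
Every state with at least $r+3\ell$ nodes has a partition $\Pt$ into blocks of size at least $\ell$ such that $\E\,z_\Pt(S(x))\le130\beta\ell$.
\end{lemma}
\begin{IEEEproof}
We first show that if $v$ is not lonely, then at least $\ell$ nodes, counting $v$, are within distance $4\rho$ of $v$. Suppose otherwise. Choose $u\ne v$ within distance $\rho$ of $v$, and remove all nodes other than $u$ and $v$ that are within distance $4\rho$ of $v$. This takes fewer than $\ell$ removals, so by (D) distances change by at most $\rho/4$. The resulting state has at least $r+2\ell$ nodes and violates Lemma \ref{lem:pair}.

Choose a maximal set of non-lonely nodes at pairwise distances greater than $8\rho$, and call them centres. By Lemma \ref{lem:lonely}, there is at least one centre. Form blocks by assigning each node $v$ to a nearest centre $c(v)$. The block of a centre contains all nodes within distance $4\rho$ of it, so it has size at least $\ell$. By maximality, every non-lonely node is within distance $8\rho$ of its centre.

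A block $J$ contributes at most $\min(|J\cap S|,|J\setminus S|)$ to $z_\Pt(S)$. This is at most the number of $v\in J$ for which exactly one of $v$ and $c(v)$ lies in $S$. Since all distances are at most $1$, Lemma \ref{lem:lonely} gives
\[
\E\,z_\Pt(S(x))\le\sum_v\Delta(C_v,C_{c(v)})\le8\rho K+2\ell\le130\beta\ell .
\]
\end{IEEEproof}

\subsection{Each Scale of Clusters Adds to the Load}

Put
\[
Q=130d^2,\qquad\ell_0=\bigl\lceil3\sqrt{K\log K\log F}\,\bigr\rceil,\qquad\ell_j=Q^{3j}\ell_0,\qquad t_j=Q\ell_j\quad(0\le j\le d),
\]
and let $T=t_d$. By \eqref{eq:cond}, $T\le\frac12\min(r,K-r)$. In particular, $\ell_d\le r$ and $K-T\ge r+3\ell_d$.

Start from $\C_K$ on the node set $[K]$, and remove node $i$ at step $i$, for $i=1,\dots,T$. For a bit $x$, which we omit from the notation, let $S_i$ be its storage set after $i$ steps. Define
\[
R_i=S_i\setminus S_{i-1},\qquad b_i=|R_i|,\qquad A_i=S_{i-1}\cup S_i .
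\]
Each node gains at most $\delta N$ bits in a step, so
\begin{equation}\label{eq:flux}
\E\,b_i\le\beta .
\end{equation}

For $0\le j\le d$, divide $[T]$ into consecutive intervals of length $t_j$, called \emph{$j$-epochs}. Epochs of different levels are nested. For a $j$-epoch $I$, let $f_I=\sum_{i\in I}b_i$, and call $x$ \emph{heavy} in $I$ if $f_I>Qt_j$. By \eqref{eq:flux} and Markov's inequality, at most a fraction $\beta/Q$ of the bits is heavy in any given epoch.

Let $h_i$ be the largest $j$ such that $x$ is heavy in the $j$-epoch containing $i$, and let $h_i=-1$ if there is none. For $1\le j\le d$, call step $i$ \emph{$j$-light} for $x$ if $h_i\le j-2$. In that case, the $(j-1)$-epoch $I$ containing $i$ satisfies
\begin{equation}\label{eq:light}
b_i\le f_I\le Qt_{j-1}=\ell_j/Q .
\end{equation}

At the start of each $j$-epoch with $j\ge1$, apply Lemma \ref{lem:partition} with $\ell=\ell_j$, and keep the resulting partition throughout the epoch. Extend it to $[K]$ by making each node removed before the epoch a singleton block. These singletons meet no storage set during the epoch. Write $\Pt_{i,j}$ for the level-$j$ partition in force at step $i$. Partitions of different levels need not be nested. Finally, define
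\[
G_{i,j}=\sum_{J\in\Pt_{i,j}}\frac{|J\cap R_i|\,|J\setminus A_i|}{|J|},
\]
and the time averages
\[
\bar G_j=\frac1T\sum_{i=1}^T\E\bigl[G_{i,j}\,\Ind(h_i\le j-2)\bigr],\qquad
\bar b_j=\frac1T\sum_{i=1}^T\E\bigl[b_i\,\Ind(h_i=j-1)\bigr],
\]
where $\Ind$ is the indicator function. Informally, $\bar b_j$ counts copies created in bursts at scale $j$, and $\bar G_j$ counts copies delivered gradually into blocks that are far from full. The next lemma shows that every scale needs one or the other.

\begin{lemma}\label{lem:scale}
For $1\le j\le d$,
\[
2\bar b_j+2\bar G_j\ge\frac rK-\frac{(d+131)\beta}{Q}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a $j$-epoch $I=\{i_0+1,\dots,i_0+t_j\}$ with partition $\Pt$. For $i_0\le i\le i_0+t_j$, let
\[
U_i=S_{i_0}\cup\dots\cup S_i,\qquad\Psi_i=|U_i|+z_\Pt(U_i).
\]
Let $g$ be the number of nodes of $S_{i_0}$ that are removed during $I$. Then $g\le t_j$, and balance gives $\E\,g=t_jr/(K-i_0)\ge t_jr/K$. The bit still has $r$ copies at the end of the epoch, so $|U_{i_0+t_j}|\ge r+g$. Hence
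\begin{equation}\label{eq:total}
\Psi_{i_0+t_j}-\Psi_{i_0}\ge g-z_\Pt(S_{i_0}).
\end{equation}

Consider a step $i\in I$ and a block $J$. Let $y=|J\cap U_{i-1}|$, $\nu=|J\cap(U_i\setminus U_{i-1})|$ and $y'=|J\setminus U_i|$, so that $|J|=y+\nu+y'$. The contribution of $J$ to $\Psi_i-\Psi_{i-1}$ is
\[
\nu+\frac{(y+\nu)y'-y(\nu+y')}{|J|}=\frac{\nu(2y'+\nu)}{|J|}.
\]
Here $\nu\le|J\cap R_i|$ and $y'\le|J\setminus A_i|$, and $|J|\ge\ell_j$ whenever $\nu>0$. Summing over the blocks gives
\begin{equation}\label{eq:step}
\Psi_i-\Psi_{i-1}\le\min\bigl\{2b_i,\ 2G_{i,j}+b_i^2/\ell_j\bigr\}.
\end{equation}

Suppose that $x$ is not heavy in any epoch of level $j,\dots,d$ that contains $I$. This excludes at most a fraction $d\beta/Q$ of the bits. Then $h_i\le j-1$ for all $i\in I$, and \eqref{eq:light}--\eqref{eq:step} give
\[
g\le z_\Pt(S_{i_0})+\sum_{i\in I}\Bigl(2b_i\,\Ind(h_i=j-1)+2G_{i,j}\,\Ind(h_i\le j-2)+\frac{b_i}Q\Bigr).
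\]
The right side is nonnegative for every bit, and the excluded bits contribute at most $t_jd\beta/Q$ to $\E\,g$. Also $\E\,z_\Pt(S_{i_0})\le130\beta t_j/Q$ by Lemma \ref{lem:partition}. Taking expectations, using \eqref{eq:flux}, summing over the $j$-epochs and dividing by $T$ proves the lemma.
\end{IEEEproof}

It remains to show that the costs of different scales add up. For the quantities $\bar b_j$ this is immediate from \eqref{eq:flux}, which gives $\sum_j\bar b_j\le\beta$. For the quantities $\bar G_j$, we apply the acyclic bound to a sequence with one node from each scale.

\begin{lemma}\label{lem:sum}
We have $\sum_{j=1}^d\bar G_j\le2\beta$.
\end{lemma}
\begin{IEEEproof}
Fix a step $i$. Choose $u_0$ uniformly from $[K]$. Given $u_0$, choose $u_1,\dots,u_d$ independently, with $u_j$ uniform in the block of $\Pt_{i,j}$ that contains $u_0$. For a fixed bit, let
\[
p_{i,j}=\Pr[u_j\in R_i\text{ and }u_0,\dots,u_{j-1}\notin A_i].
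\]
These events are disjoint for different $j$, since $R_i\subseteq A_i$. Averaging Lemma \ref{lem:acyclic} over the sequence gives
\begin{equation}\label{eq:chain}
\sum_{j=1}^d\E\,p_{i,j}\le\delta=\beta/K .
\end{equation}
Directly from the definitions,
\[
\Pr[u_0\notin A_i,\ u_j\in R_i]=\frac{G_{i,j}}K,\qquad\Pr[u_0\notin A_i,\ u_k\in A_i]=\frac{z_{\Pt_{i,k}}(A_i)}K .
\]
Given $u_0$ and $u_k$ with $k<j$, the event $u_j\in R_i$ has probability at most $b_i/\ell_j$. The union bound therefore gives
\begin{equation}\label{eq:union}
G_{i,j}\le Kp_{i,j}+\sum_{k=1}^{j-1}\frac{b_i}{\ell_j}\,z_{\Pt_{i,k}}(A_i).
\end{equation}

We bound the last sum over the $j$-light steps. Fix $1\le k<j$ and a $k$-epoch $I=\{i_0+1,\dots,i_0+t_k\}$ with partition $\Pt$. For $i\in I$ we have $|A_i\setminus S_{i_0}|\le f_I$ and
\[
|S_{i_0}\setminus A_i|\le|S_{i_0}\setminus S_i|=|S_i\setminus S_{i_0}|\le f_I .
\]
Thus $z_\Pt(A_i)\le z_\Pt(S_{i_0})+2f_I$. The epoch $I$ lies in a single $(j-1)$-epoch. So, by \eqref{eq:light}, the sum of $b_i/\ell_j$ over the $j$-light steps of $I$ is at most $1/Q$. Consequently
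\[
\E\sum_{i\in I}\Ind(h_i\le j-2)\,\frac{b_i}{\ell_j}\,z_\Pt(A_i)\le\frac{130\beta\ell_k+2\beta t_k}Q\le\frac{3\beta t_k}Q .
\]
Each pair $k<j$ therefore contributes at most $3\beta/Q$ to the time average. With \eqref{eq:chain} and \eqref{eq:union}, this gives $\sum_j\bar G_j\le\beta+3d^2\beta/Q\le2\beta$.
\end{IEEEproof}

\subsection{Completing the Proof}

Summing Lemma \ref{lem:scale} over $j$, and using $\sum_j\bar b_j\le\beta$ and Lemma \ref{lem:sum}, we obtain
\[
\frac{dr}K\le2\beta+4\beta+\frac{d(d+131)}{130d^2}\,\beta\le8\beta .
\]
Since $\beta=KL_{rem}$, this proves Theorem \ref{thm:conv}.

Now let $\alpha K\le r\le(1-\alpha)K$. Then $\min(r,K-r)\ge\alpha K$, and Theorem \ref{thm:conv} gives $L_{rem}\ge\alpha^2d/(8r)$ whenever \eqref{eq:cond} holds.

For Theorem \ref{thm:main}(i), let $F$ be the largest number of subfiles in the family. We have $F\ge2$ because $K>r$. Take $d=\lfloor16B/\alpha^2\rfloor+1$. Then $\alpha^2d/(8r)>2B/r\ge B/(r-1)$, so \eqref{eq:cond} must fail. This gives
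\[
\log F>\frac{\alpha^2}{64\,(130d^2)^{6d+2}}\cdot\frac K{\log K}.
\]

For the lower bound in Theorem \ref{thm:main}(ii), the inequality $\Lambda\ge2\log\log K$ implies $\sqrt{K\log K\log F}\le2^{-\Lambda/4}K$. Take $d=\lfloor\Lambda/(25\log\Lambda)\rfloor$. As $K\to\infty$ we have $\Lambda\to\infty$ and
\[
(3d+1)\log(130d^2)\le\Bigl(\frac6{25}+o(1)\Bigr)\Lambda .
\]
Since $6/25<1/4$, condition \eqref{eq:cond} holds for large $K$. Hence, for large $K$,
\[
L_{rem}\ge\frac{\alpha^2d}{8r}\ge\frac{\alpha^2\Lambda}{250\,r\log\Lambda}.
\]
This completes the proof of Theorem \ref{thm:main}.

\appendices

\section{Review of the Acyclic Bound}

We prove Lemma \ref{lem:acyclic} by the argument of \cite{BBJK}. Let $X_j$ be the set of bits that satisfy the condition of the lemma with index $j$. These sets are disjoint. Fix all bits outside $X=\bigcup_jX_j$ to zero.

If $X_j$ is nonempty, then $u_j$ is a survivor whose target content includes $X_j$. Its old content contains no bit of $X_j\cup X_{j+1}\cup\dots\cup X_p$. So the values of the bits in $X_0\cup\dots\cup X_{j-1}$ determine its old content. Together with the broadcasts, they therefore determine the values of the bits in $X_j$.

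By induction on $j$, the broadcasts determine all bits of $X$. They must thus take at least $2^{|X|}$ different values, and so $|X|\le\delta N$.

\end{document}
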